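# On the Value of Constraints in Projected Stochastic Gradient Descent with Weighted Averaging for Least Squares Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Least squares regression with a $d$-dimensional parameter in a known convex set is studied. When the parameter lies on the boundary, the empirical risk minimizer (ERM) profits from the constraint. Its excess risk after $k$ samples falls from $d\sigma^2/k$ to $\delta\sigma^2/k$, where $\delta$ is the statistical dimension of the tangent cone. We ask whether projected stochastic gradient descent can share this gain under some choice of step sizes and averaging weights. For isotropic regressors, we show that it cannot, on any convex body. The smallest attainable asymptotic ratio $\rho$ between its risk and that of the ERM is exactly $d/\delta$, which is about $d/\log d$ for a monotonicity constraint. For general regressors, we prove a sharp lower bound that does not depend on the constraint set. It covers the last iterate on every convex body and the usual averaging schemes on every polytope. On cones, we give an explicit lower bound that holds at every sample size.

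***Index Terms***: Projected stochastic gradient descent, weighted averaging, empirical risk minimizer, statistical dimension, lower bounds.

## I. Introduction

Constraints in regression often express prior knowledge, such as nonnegativity, monotonicity or sparsity. Their statistical purpose is to reduce the effective number of unknowns. In streaming problems, the standard way to impose them is to project every stochastic gradient descent (SGD) iterate onto the constraint set.

Cohen, Nedić and Srikant [1] analyzed such a method, Projected SGD with Weighted Averaging (PSGD-WA), for the problem
$$\min_{\omega\in\Omega} f(\omega),\qquad f(\omega)=E\big[(x^T\omega-y)^2\big]. \tag{1}$$
They measured it by the asymptotic ratio $\rho$ between its excess risk and that of the ERM. For isotropic regressors they proved $\rho\le4$, and they observed $\rho\le 4/3$ in simulations. They assumed that the true parameter is interior to $\Omega$, where the constraint is asymptotically useless to the ERM as well. We remove this assumption and ask: *is there any constraint set from which some tuning of the algorithm benefits as the ERM does?*

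### A. Main Results

Let $H=E[xx^T]$ have extreme eigenvalues $\mu\le L$. Let $\sigma^2$ be the noise variance, and put $S=\sigma^2\operatorname{tr}H$.

i) When $\Omega$ is a cone with apex at the true parameter, we give an explicit finite sample lower bound on the mean square error (Theorem 1). The step sizes are arbitrary in $(0,1/(2L)]$. The weights are arbitrary if $H$ is isotropic, and satisfy a log-concavity condition otherwise. For diminishing steps, the shape of the cone affects only a lower order term.

ii) For bounded $\Omega$, we show that the mean square error is asymptotically at least $S/(L^2k)$ (Theorem 2). For isotropic $H$, this holds for every convex body and every admissible tuning. For general $H$, it holds on every convex body for the last iterate and for PSGD-WA, and on every polytope for log-concave weights. The constant is sharp for every $H$.

iii) For isotropic $H$, we determine the best ratio at every point of every convex body: $\min\rho=d/\delta$ (Theorem 3). Moreover, no admissible tuning with nonincreasing steps has a smaller asymptotic risk at a boundary point than at an interior point.

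### B. Related Work

Without constraints, averaged SGD is asymptotically efficient [2] and has finite sample guarantees of order $d\sigma^2/k$ for least squares [3]. For constrained problems, Duchi and Ruan [4] identified the optimal asymptotic covariance. Davis, Drusvyatskiy and Jiang [5] proved that averaged projected SGD attains it in regular nonlinear programs. These results assume strict complementarity, so that the mean gradient presses the iterates against the active constraints. In a correctly specified regression the mean gradient vanishes at the true parameter, and strict complementarity fails at every boundary point.

The closest work on boundary behavior is that of Buche and Kushner [6], who obtained reflected diffusion limits for normalized projected iterates. Flammarion and Bach [7] noted that averaged projected SGD with a constant step does not converge, and analyzed dual averaging instead. Khamaru [8] obtained instance-dependent upper bounds using variance reduction. Lower bounds for the last iterate of unconstrained SGD, driven by ill-conditioning, appear in [9], [10]. To our knowledge, no earlier result gives the best risk over step sizes and weights on a given constraint set, or a lower bound that holds on every such set.

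The limit law of the ERM is classical [11], and the statistical dimension is studied in [12]. Our proofs borrow two devices. One is the summation by parts of [2]. The other is the control of the total reflection by pairing it with an interior direction, as in Tanaka [13]. The guiding intuition is also classical: normal reflection in a cone does not change the law of the norm of a Brownian motion. The work here is to treat averages, irregular discrete steps, curved sets and anisotropic drift.

### C. Notations

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|Z\|_{\rm rms}=(E\|Z\|^2)^{1/2}$. The Euclidean projection onto $\Omega$ is $\Pi_\Omega$. A convex body is a compact convex set with nonempty interior. The dual of a cone $K$ is $K^*=\{n: n^Tz\ge0\ \forall z\in K\}$. The letter $C$ denotes constants that do not depend on time or on the horizon $k$.

## II. Problem Statement

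The samples $(x_t,y_t)$, $t\ge0$, are i.i.d., and
$$y=x^T\omega^*+v,\qquad E[v\mid x]=0,\qquad E[v^2\mid x]=\sigma^2>0 .$$
All moments of $x$ and $v$ are finite, and $\mu>0$. The regressors are *isotropic* if $\mu=L$. We put $\xi=vx$, so that $E\|\xi\|^2=S$. The excess risk is $f(\omega)-f^*=(\omega-\omega^*)^TH(\omega-\omega^*)$.

The set $\Omega$ is closed and convex, has nonempty interior, and contains $\omega^*$. Let $\Omega_0=\Omega-\omega^*$. The tangent cone $K$ is the closure of $\bigcup_{c>0}c\,\Omega_0$. Define
$$\delta=E\|\Pi_{H^{1/2}K}(G)\|^2,\qquad G\sim N(0,I_d).$$
In the isotropic case this is the statistical dimension of $K$. At an interior point, $\delta=d$.

For bounded $\Omega$, the minimizer of the empirical risk over $\Omega$ satisfies
$$k\big(E f(\omega_k^{ERM})-f^*\big)\to\sigma^2\delta. \tag{2}$$
We recall the standard argument [11]. The vector $z_k=\sqrt k(\omega_k^{ERM}-\omega^*)$ minimizes $z^T\hat Hz-2z^TG_k$ over $\sqrt k\,\Omega_0$. Here $\hat H$ is the sample version of $H$, and $G_k=k^{-1/2}\sum_{t<k}\xi_t$. The feasible sets increase to a dense subset of $K$, so $H^{1/2}z_k$ converges in law to $\sigma\Pi_{H^{1/2}K}(G)$. The event $\hat H\succeq\mu I/2$ has probability $1-O(k^{-2})$, and on it $\|z_k\|\le4\|G_k\|/\mu$. Hence the second moments converge too.

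For an estimator $\bar\omega_k$, we set
$$R_k=\|\bar\omega_k-\omega^*\|_{\rm rms},\qquad 
\rho=\liminf_{k\to\infty}\frac{Ef(\bar\omega_k)-f^*}{Ef(\omega_k^{ERM})-f^*}.$$

## III. Projected SGD with General Step Sizes and Weights

Starting from a fixed $\omega_0\in\Omega$, the algorithm computes
$$\omega_{t+1}=\Pi_\Omega\big(\omega_t-\eta_tx_t(x_t^T\omega_t-y_t)\big),\qquad 
\bar\omega_k=\sum_{i=0}^k\beta_i\omega_i. \tag{3}$$
A *tuning* consists of deterministic steps $\eta_0,\dots,\eta_k>0$ and weights $\beta_i\ge0$ with sum one. The step $\eta_k$ is only a notational convenience. A tuning may depend on $k$, on $\Omega$ and on the distribution of the data. We write $\tau_i=\sum_{t<i}\eta_t$. The PSGD-WA algorithm of [1] is the tuning
$$\eta_t=\frac{\gamma}{\mu(\gamma+t)},\qquad \beta_i\propto\gamma+i,\qquad\gamma\ge2 .$$

A sequence of tunings, indexed by $k$, is *admissible* if, for some fixed $B,\kappa>0$,
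$$\eta_t\le B(t+1)^{-\kappa}\quad\text{and}\quad \sqrt k\sum_{i=0}^k\beta_ie^{-L\tau_i}\to0. \tag{4}$$
The second condition says that the starting point is forgotten faster than $k^{-1/2}$, at least in the direction of largest curvature. No monotonicity or smoothness is required. PSGD-WA is admissible, and so is Polyak–Ruppert averaging.

For anisotropic regressors we use one more notion. Let $\pi_i=\beta_i/\eta_i$ be the weight per unit of $\tau$. We call the weights *log-concave* if they vanish before some index $j\le k$, are positive from $j$ on, and
$$g_i=\frac{\pi_i-\pi_{i-1}}{\beta_i},\qquad j<i\le k,$$
is nonincreasing. This is a discrete form of concavity of $\log\pi$ as a function of $\tau$. It holds in the following cases.

- The last iterate, with any steps.
- The steps of PSGD-WA with $\beta_i\propto\gamma+i-1$. Here $g_i$ is constant.
- Steps $\eta_i=ci^{-\vartheta}$ with $0\le\vartheta<1$, and weights $\beta_i\propto i^p$ on $j\le i\le k$, where $p\ge0$ and $j$ is at least a suitable constant. Here $g_i=c^{-1}i^\vartheta\big(1-(1-1/i)^{p+\vartheta}\big)$ is eventually nonincreasing.

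On a bounded set, changing the weights by $o(k^{-1/2})$ in total changes $\bar\omega_k$ by $o(k^{-1/2})$. The asymptotic results therefore also apply to such perturbations of these weights.

## IV. Performance Analysis

Let $e_t=\omega_t-\omega^*$. Define the correction $\nu_t$ made by the projection through
$$e_{t+1}=e_t+\eta_t(\xi_t-x_tx_t^Te_t+\nu_t).$$
The optimality condition for the projection and the fact that $e_t\in\Omega_0$ give
$$\nu_t^T(z-e_{t+1})\ge0\quad\forall z\in\Omega_0,\qquad \|\nu_t\|\le\|\xi_t-x_tx_t^Te_t\|. \tag{5}$$

Fix $\Lambda\ge L$, put $D=\Lambda I-H\succeq0$, and suppose that $\Lambda\eta_t\le1/2$ for all $t$. Define
$$\phi_{k+1}=0,\qquad \phi_t=\beta_t+(1-\Lambda\eta_t)\phi_{t+1},\qquad q_t=\eta_t\phi_{t+1},$$
$$A_t=\sum_{i<t}\beta_ie_i,\qquad Y_t=A_t+\phi_te_t,\qquad m_t=\sum_{i<t}\beta_i+\phi_t.$$
Then $Y_k=\bar\omega_k-\omega^*$ and $Y_t\in m_t\Omega_0\subset K$. Direct substitution yields
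$$\Delta_t:=Y_{t+1}-Y_t=q_t(De_t+\zeta_t+\nu_t),\qquad m_{t+1}-m_t=\Lambda q_t, \tag{6}$$
where $\zeta_t=\xi_t+(H-x_tx_t^T)e_t$ has mean zero given the past. Since $m_k=1$,
$$\sum_{t<k}q_t=\frac{1-\phi_0}{\Lambda}. \tag{7}$$
Unmarked sums below run over $0\le t<k$.

The idea is that $Y_t$ stays in $K$, while the corrections lie in $K^*$ or close to it. The corrections therefore cannot cancel the error already accumulated. Our first lemma shows that the drift $De_t$ cannot cancel it either.

**Lemma 1.** *If $D=0$ or the weights are log-concave, then on every sample path*
$$2\sum q_tY_t^TDe_t\ \ge\ \sum\eta_t\phi_{t+1}^2\,e_t^TDe_t .$$

*Proof.* Only the log-concave case needs a proof. Note that $\pi_{t-1}=(1-\eta_tg_t)\pi_t$. We first claim that
$$(\Lambda-g_t)\phi_{t+1}\le\pi_t,\qquad j<t\le k.$$
This is clear for $t=k$. If it holds at some $t>j+1$, then
$$(\Lambda-g_{t-1})\phi_t\le(\Lambda-g_t)\phi_t\le(\Lambda-g_t)\eta_t\pi_t+(1-\Lambda\eta_t)\pi_t=\pi_{t-1}.$$
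The claim follows by backward induction.

For $j\le t\le k$, let $\theta_t=q_t/\beta_t=\phi_{t+1}/\pi_t$. The claim gives
$$\pi_{t-1}(\theta_{t-1}-\theta_t)=\eta_t\big[\pi_t-(\Lambda-g_t)\phi_{t+1}\big]\ge0.$$
Thus $\theta_t$ is nonincreasing, with $\theta_k=0$. Since $A_t=0$ for $t\le j$,
$$
\begin{aligned}
2\sum q_tA_{t+1}^TDe_t&=2\sum_{t=j}^{k-1}\theta_tA_{t+1}^TD(A_{t+1}-A_t)\\
&\ge\sum_{t=j}^{k-1}\theta_t\big(A_{t+1}^TDA_{t+1}-A_t^TDA_t\big)\\
&=\sum_{t=j}^{k-1}(\theta_t-\theta_{t+1})A_{t+1}^TDA_{t+1}\ \ge0 .
\end{aligned}
$$
To finish, use $Y_t=A_{t+1}+(1-\Lambda\eta_t)\phi_{t+1}e_t$ and $1-\Lambda\eta_t\ge1/2$. ∎

Next, we bound the noise that one projection can remove. Call $(s,b)$, with $s>0$, a *noise pair* if some random vector $h=h(x,v)$ satisfies
$$E[h\mid x]=0,\qquad E\|h\|^2\le1,\qquad\|h\|\le b,\qquad E[h^T\xi]\ge s .$$

**Lemma 2.** *For every noise pair,*
$$\|\Delta_t\|_{\rm rms}\ge q_t\big(s-b\,E\|\nu_t\|\big). \tag{8}$$
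*Every $s\in(0,\sqrt S)$ belongs to a noise pair. If $\|\xi\|\le M$, then $(\sqrt S,M/\sqrt S)$ is a noise pair. If $v$ is symmetric given $x$, then $(E\|\xi\|,1)$ is a noise pair.*

*Proof.* We have $\Delta_t=q_t\big(\xi_t+(\Lambda I-x_tx_t^T)e_t+\nu_t\big)$. Take the expected inner product with $h(x_t,v_t)$. The middle term contributes zero, so the Cauchy–Schwarz inequality gives (8).

The bounded vectors $\xi1_{\{\|\xi\|\le M\}}-E[\xi1_{\{\|\xi\|\le M\}}\mid x]$ tend to $\xi$ in mean square as $M\to\infty$. Normalizing them proves the second assertion. For the last two, take $h=\xi/\sqrt S$ and $h=\xi/\|\xi\|$, with $0/0=0$. ∎

### A. A Finite Sample Bound on Cones

The inradius of a cone $K\ne\mathbb R^d$ is the largest $a$ such that $K$ contains a ball of radius $a$ centered at a unit vector.

**Theorem 1.** *Let $\Omega=\omega^*+K$, where $K$ is a closed convex cone with inradius $a>0$, and let $\omega_0\ne\omega^*$. Let $\eta_t\le1/(2L)$ for all $t$. Assume that the regressors are isotropic or that the weights are log-concave. Then, for every noise pair and every $k\ge1$,*
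$$R_k\ \ge\ \frac{s/L}{\sqrt{k+k_0}+\dfrac ba\Big(1+\sqrt{(L-\mu)\tau_k}\Big)},\qquad k_0=\frac{s^2}{L^2\|\omega_0-\omega^*\|^2}. \tag{9}$$

*Proof.* Take $\Lambda=L$. Setting $z=e_{t+1}+z'$ with $z'\in K$ in (5) shows that $\nu_t\in K^*$. Hence $Y_t^T\nu_t\ge0$. Expand $\|Y_t+\Delta_t\|^2$, sum over $t$, take expectations and apply Lemma 1. This gives
$$R_k^2\ge\phi_0^2\|e_0\|^2+\sum\|\Delta_t\|_{\rm rms}^2+\sum\eta_t\phi_{t+1}^2E[e_t^TDe_t]. \tag{10}$$
Since $\|De\|^2\le(L-\mu)e^TDe$, the Cauchy–Schwarz inequality and (10) imply
$$\sum q_tE\|De_t\|\le\sqrt{(L-\mu)\tau_k}\;R_k.$$

Next, we bound the total correction $V=\sum q_tE\|\nu_t\|$. Let $n_0$ be the point of smallest norm in the convex hull of the unit vectors of $K^*$. Each of these vectors has inner product at least $a$ with the center of the inscribed ball, so $\|n_0\|\ge a$. The unit vector $u=n_0/\|n_0\|$ lies in $K^*$, so $u^TY_0\ge0$. By minimality of $n_0$, we have $u^Tn\ge a\|n\|$ for all $n\in K^*$. Summing (6) against $u$ yields
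$$aV\le E[u^T(Y_k-Y_0)]+\sum q_tE\|De_t\|\le\Big(1+\sqrt{(L-\mu)\tau_k}\Big)R_k .$$

Finally, sum (8) and use (7). Then apply the Cauchy–Schwarz inequality with (10):
$$\frac sL\le\sqrt{k_0}\,\phi_0\|e_0\|+\sum\|\Delta_t\|_{\rm rms}+bV\le\sqrt{k+k_0}\,R_k+bV .$$
Inserting the bound on $V$ proves (9). ∎

**Remark 1.** If the regressors are isotropic, or if $\tau_k=o(k)$, then (9) gives $\liminf kR_k^2\ge S/L^2$. The cone only determines how long it takes to reach this regime. In the isotropic case, the delay it causes is of order $b^2/a^2$ samples.

### B. General Convex Bodies

From now on, $\Omega$ is a convex body, the tuning is admissible, and $\Lambda\in[L,2L]$ is fixed.

We begin with a reduction. By (4), there is a fixed $t_1$ such that $\eta_t\le1/(4L)$ for $t\ge t_1$. Also by (4), the weights before $t_1$ have total mass $o(k^{-1/2})$. Delete these weights, renormalize, and restart the clock at $t_1$. This changes the average by $o(k^{-1/2})$, and it preserves admissibility and log-concavity. We may therefore assume that $\Lambda\eta_t\le1/2$ for all $t$. The starting point is now random, but independent of the subsequent samples.

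Put $Q=(\sum q_t^2)^{1/2}$. By (4), (6) and (7),
$$m_0=\phi_0=o(k^{-1/2}),\qquad \frac{1-o(1)}{\Lambda\sqrt k}\le Q\le\frac1\Lambda,\qquad q_t\le\eta_tm_{t+1},\qquad m_{t+1}\le e^{2\Lambda\eta_t}m_t. \tag{11}$$
In particular, $m_i=o(Q)$ for each fixed $i$. The next lemma shows that excursions away from $\omega^*$ are negligible on the scale $Q$.

**Lemma 3.** *Fix $r>0$. Let $P_t=\Pr(\|e_{t+1}\|>r)^{1/2}$ and $\epsilon_t=\|e_t\|_{\rm rms}+P_t$. Then $R_k\to0$, and*
$$\sum q_tP_t=o(Q),\qquad\sum q_tm_tP_t=o(Q^2),\qquad\sum q_t\epsilon_t=o(1),\qquad\sum q_t^2\epsilon_t=o(Q^2).$$

*Proof.* Projection does not increase the distance to $\omega^*$. For an integer $p\ge1$, Taylor's formula and Young's inequality therefore give
$$
\begin{aligned}
E\|e_{t+1}\|^{2p}&\le(1-2p\mu\eta_t)E\|e_t\|^{2p}+C\eta_t^2E\|e_t\|^{2p-2}+C\eta_t^{2p}\\
&\le e^{-p\mu\eta_t}E\|e_t\|^{2p}+C\eta_t^{p+1}.
\end{aligned}
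$$
Choose $p$ with $p\kappa\ge6$ and $p\mu\ge10\Lambda$. Iterating and taking square roots, we obtain
$$N_t:=\big(E\|e_t\|^{2p}\big)^{1/2}\le C\sum_{i=0}^t(i+1)^{-3}e^{-5\Lambda(\tau_t-\tau_i)}. \tag{12}$$
Markov's inequality gives $P_t\le r^{-p}N_{t+1}$. For $\ell\in\{1,2\}$, it follows from (11) and (12) that
$$\sum\eta_tm_{t+1}^\ell P_t\le C\sum_{i=0}^k\frac{m_i^\ell}{(i+1)^3}\sum_{t:\,t+1\ge i}\eta_te^{-\Lambda(\tau_{t+1}-\tau_i)}\le C\sum_{i=0}^k\frac{m_i^\ell}{(i+1)^3}.$$
By (6), $m_i\le m_0+\Lambda\sqrt i\,Q$. Also $m_i/Q\to0$ for fixed $i$. By dominated convergence, the last sum is $o(Q^\ell)$. This proves the first two estimates.

Since $\tau_i\le Bi$, (12) shows that $\|e_t\|_{\rm rms}$ and $P_t$ tend to zero as $\tau_t\to\infty$, uniformly in $k$. Both are bounded. For fixed $M$, the indices with $\tau_t\le M$ carry $q$-mass $O(m_0)=o(Q)$, by (6) and (11). They carry $\beta$-mass $o(1)$, by (4). Split the sums at $\tau_t=M$ and let $M\to\infty$. This gives the last two estimates, and also $R_k\le\sum_{i\le k}\beta_i\|e_i\|_{\rm rms}\to0$. ∎

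When the boundary is curved, $Y_t^T\nu_t$ can be negative. We compensate by tilting the squared norm slightly toward the interior of $K$.

**Lemma 4.** *Let $u$ be a unit vector and $a\in(0,1/2]$, and suppose that $K$ contains the ball of radius $2a$ about $u$. For $0<\alpha\le1/4$, define*
$$\Psi(z)=\|z\|^2+\alpha\|z\|\,u^Tz .$$
*Then $\|\nabla\Psi(z)-2z\|\le2\alpha\|z\|$, and*
$$\Psi(z+z')\ge\Psi(z)+\nabla\Psi(z)^Tz'+(1-2\alpha)\|z'\|^2. \tag{13}$$
*Moreover, there is $r>0$ such that, whenever $\|e_{t+1}\|\le r$,*
$$u^T\nu_t\ge a\|\nu_t\|\qquad\text{and}\qquad\nabla\Psi(z)^T\nu_t\ge0\quad\forall z\in K. \tag{14}$$
*If $\Omega$ is a polytope, the same conclusions hold with $\alpha=0$.*

*Proof.* Write $\hat z=z/\|z\|$. The function $\|z\|u^Tz$ is continuously differentiable, with gradient $\|z\|u+(u^T\hat z)z$. Away from the origin its Hessian is
$$\hat zu^T+u\hat z^T+(u^T\hat z)(I-\hat z\hat z^T),$$
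which has norm at most $3$. The gradient is therefore $3$-Lipschitz, and the first two assertions follow.

By (5), $\nu_t$ is an inward normal of $\Omega_0$ at $e_{t+1}$. Every limit of unit inward normals at points tending to $0$ belongs to $K^*$. By compactness, we can thus choose $r$ so that $\|e_{t+1}\|\le r$ implies
$$\operatorname{dist}(\nu_t,K^*)\le(\alpha a/3)\|\nu_t\|.$$
Since $u^Tn\ge2a\|n\|$ on $K^*$, we get $u^T\nu_t\ge a\|\nu_t\|$. For $z\in K$ we also get $z^T\nu_t\ge-(\alpha a/3)\|z\|\|\nu_t\|$. Hence
$$\nabla\Psi(z)^T\nu_t=(2+\alpha u^T\hat z)\,z^T\nu_t+\alpha\|z\|\,u^T\nu_t\ge0.$$
If $\Omega$ is a polytope, then $\Omega_0$ and $K$ agree near $0$. In that case $\nu_t\in K^*$ for small $r$, and (14) holds with $\alpha=0$. ∎

**Theorem 2.** *Let $\Omega$ be a convex body, let $\omega^*$ be any point of $\Omega$, and let the tuning be admissible. Assume any one of the following:*

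*a) the regressors are isotropic;*

*b) $\Omega$ is a polytope and the weights are log-concave;*

*c) the output is the last iterate;*

*d) the tuning is PSGD-WA.*

*Then*
$$\liminf_{k\to\infty}k\,E\|\bar\omega_k-\omega^*\|^2\ge\frac{\sigma^2\operatorname{tr}H}{L^2},\qquad\text{and hence}\qquad\rho\ge\Big(\frac\mu L\Big)^2\frac d\delta. \tag{15}$$

*Proof.* Take $u,a,\alpha,r$ as in Lemma 4, and put $W=\sum\|\Delta_t\|_{\rm rms}^2$. By (5), the fourth moments of $\nu_t$ are bounded. Therefore
$$E\big[\|\nu_t\|1_{\{\|e_{t+1}\|>r\}}\big]\le CP_t .$$
We also have $\|\nabla\Psi(Y_t)\|\le Cm_t$ and $0\le\Psi(z)\le(1+\alpha)\|z\|^2$. Sum (13) along $Y_t$, and apply (14) and Lemma 3. This yields
$$(1+\alpha)R_k^2\ge(1-2\alpha)W+\Gamma-o(Q^2), \tag{16}$$
where
$$\Gamma=2\sum q_tE[Y_t^TDe_t]-2\alpha\sum q_tE\big[\|Y_t\|\|De_t\|\big].$$

We first show that the remainder in (16) is $o(W)$. The constant $c_0=E(u^T\xi)_+$ is positive, because $u^T\xi$ has mean zero and positive variance. By (6) and (14),
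$$\|\Delta_t\|_{\rm rms}\ge E(u^T\Delta_t)_+\ge q_t(c_0-C\epsilon_t).$$
Lemma 3 then gives $W\ge(c_0^2-o(1))Q^2$, as required.

Next, we lower bound $W$. By (14),
$$a\|\nu_t\|\le u^T\nu_t+2\|\nu_t\|1_{\{\|e_{t+1}\|>r\}}.$$
Summing (6) against $u$, we find that $V=\sum q_tE\|\nu_t\|$ satisfies
$$aV\le R_k+Cm_0+\|D\|\sum q_t\|e_t\|_{\rm rms}+C\sum q_tP_t. \tag{17}$$
Thus $V\to0$ by Lemma 3. By (7) and (8), for every $s<\sqrt S$,
$$\sqrt{kW}\ge\sum\|\Delta_t\|_{\rm rms}\ge s/\Lambda-o(1).$$
Hence $\liminf kW\ge S/\Lambda^2$.

It remains to bound $\Gamma$ in each case.

a) Take $\Lambda=L$. Then $D=0$ and $\Gamma=0$.

b) Take $\Lambda=L$ and $\alpha=0$. Lemma 1 gives $\Gamma\ge0$.

c) Take $\Lambda=L/(1-\alpha)$. Then $e^TDe\ge\alpha\Lambda\|e\|^2\ge\alpha\|e\|\|De\|$. Since $Y_t=\phi_te_t$, we get $\Gamma\ge0$.

d) Take $\Lambda=L$. At the outset, replace the weights $\gamma+i$ by the log-concave weights $\gamma+i-1$. This changes the average by $O(1/k)$. The first sum in $\Gamma$ is then nonnegative by Lemma 1. The recursion $E\|e_{t+1}\|^2\le(1-2\mu\eta_t)E\|e_t\|^2+C\eta_t^2$ gives $\|e_t\|_{\rm rms}\le C/\sqrt{t+1}$. In addition,
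$$\beta_i\le \frac{C(i+1)}{k^2},\qquad\prod_{t\le l<i}(1-L\eta_l)\le C\,\frac{t+1}{i+1}.$$
It follows that $\phi_t\le C(t+1)/k$, that $q_t\le C/k$, and that $\|Y_t\|_{\rm rms}\le C\sqrt{t+1}/k$. Thus $\Gamma\ge-C\alpha/k$, with $C$ independent of $\alpha$.

Multiply (16) by $k$ and let $k\to\infty$. In cases a), c) and d), then let $\alpha\downarrow0$. This proves the first inequality in (15). The second follows from (2), since $Ef(\bar\omega_k)-f^*\ge\mu R_k^2$ and $\operatorname{tr}H\ge d\mu$. ∎

The matching upper bound is a standard calculation.

**Lemma 5.** *Suppose that $e^THe\ge\lambda\|e\|^2$ on $\Omega_0$, where $\lambda>0$. The last iterate with $\eta_t=1/(\lambda(t+1))$ is admissible, and $\limsup kR_k^2\le S/\lambda^2$.*

*Proof.* Admissibility follows from $e^{-L\tau_k}\le1/k$. Let $U_t=E\|e_t\|^2$. Since $E[v\mid x]=0$,
$$U_{t+1}\le(1-2\lambda\eta_t+C\eta_t^2)U_t+S\eta_t^2 .$$
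Hence $(t+1)^2U_{t+1}\le t^2U_t+CU_t+S/\lambda^2$. As $U_t$ is bounded, summation gives $U_t=O(1/t)$. Summing again gives $k^2U_k\le kS/\lambda^2+O(\log k)$. ∎

**Remark 2.** The constant $S/L^2$ in Theorem 2 cannot be improved for any $H$. Choose a polytope $\Omega_0$ with a vertex at $0$, inside a narrow cone about a top eigenvector of $H$. Then Lemma 5 applies with $\lambda$ arbitrarily close to $L$. For comparison, the efficient unconstrained constant is $\sigma^2\operatorname{tr}H^{-1}$. Under the conditions of Theorem 2, a constraint can therefore improve on it by a factor of at most $(L/\mu)^2$, however large $d/\delta$ is.

### C. The Isotropic Case

**Theorem 3.** *Let $H=\mu I$, let $\Omega$ be a convex body, and let $\omega^*\in\Omega$.*

*a) Over all admissible tunings,*
$$\min\rho=\frac d\delta .$$
*The minimum is attained, as a limit, by the last iterate with $\eta_t=1/(\mu(t+1))$.*

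*b) Fix an admissible tuning whose steps are nonincreasing in $t$. Let $R_k^\circ$ be its error on any convex body that contains $\omega^*$ in its interior. Then $\liminf R_k/R_k^\circ\ge1$.*

*Proof.* Part a) follows from Theorem 2, Lemma 5 and (2), because the excess risk is $\mu R_k^2$ and $S=d\mu\sigma^2$.

For b), take $\Lambda=\mu$, so that $D=0$. We first show that $\max_tq_t=o(Q)$. Monotonicity of the steps gives $q_{t-1}\ge(1-\mu\eta_t)q_t$. Fix $N$. By (4), there is a fixed index beyond which the $N$ values preceding $q_t$ are all at least $q_t/2$. For such $t$, we have $q_t\le2Q/\sqrt N$. For each earlier $t$, (11) gives $q_t=o(Q)$. Letting $N\to\infty$ proves the claim.

By (17) and Lemma 3, $aV\le R_k+o(Q)$. By (8),
$$W\ge s^2Q^2-2sb\,V\max_tq_t\ge s^2Q^2-o(Q)(R_k+Q).$$
Insert this in (16), and let $s\uparrow\sqrt S$ and $\alpha\downarrow0$. We obtain $\liminf R_k^2/Q^2\ge S$.

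Now consider the run with $\omega^*$ interior. It has the same $Q$. For small $r$, we have $\nu_t=0$ whenever $\|e_{t+1}\|\le r$. Hence Lemma 3 gives
$$\sum q_tE|Y_t^T\nu_t|=o(Q^2),\qquad\sum\|\Delta_t-q_t\xi_t\|_{\rm rms}^2\le C\sum q_t^2\epsilon_t=o(Q^2).$$
Expanding $\|Y_k\|^2$ shows that $(R_k^\circ)^2=(1+o(1))SQ^2$, which completes the proof. ∎

**Remark 3.** For PSGD-WA with isotropic regressors, $k\mu q_{\lfloor zk\rfloor}$ converges boundedly to $2\gamma z^{\gamma-1}\int_z^1w^{1-\gamma}dw$ for $z\in(0,1)$. Integrating the square of this function, the preceding proof gives
$$\rho\ \ge\ \frac{8\gamma^2}{3(\gamma+1)(2\gamma-1)}\cdot\frac d\delta,$$
with equality at interior points. The first factor lies in $[32/27,4/3)$ for $\gamma\ge2$. The interior value is a routine linear computation, and it confirms the observation $\rho\le4/3$ of [1] in every dimension. On the boundary, Theorem 3 shows that no admissible tuning has a dimension-free bound on $\rho$.

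**Remark 4.** Ideal preconditioning does not remove the loss. For arbitrary $H$, multiply the stochastic gradient by $H^{-1}$ and project in the $H$-norm. The substitutions $\omega\mapsto H^{1/2}\omega$ and $x\mapsto H^{-1/2}x$ turn this method into (3) with isotropic regressors. Its best ratio is therefore exactly $d/\delta$, for every $H$ and every convex body.

## V. Examples

We evaluate the results for isotropic regressors. All values are computed from formulas, and no simulation is involved. The statistical dimensions are taken from [12], and the $\ell_1$ estimate from [12], [14].

| Constraint and location of $\omega^*$ | $\delta$ | Best possible $\rho$ |
|---|---|---|
| Smooth boundary point | $d-\frac12$ | $2d/(2d-1)$ |
| Vertex of a box | $d/2$ | $2$ |
| Nondecreasing vectors in $[-1,1]^d$, at $\omega^*=0$ | $\sum_{i=1}^d1/i$ | $\sim d/\log d$ |
| $\ell_1$ ball, at an $n$-sparse boundary point | $\le2n\log\frac dn+\frac54n+1$ | $\ge d/\big(2n\log\frac dn+\frac54n+1\big)$ |

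For the monotonicity constraint, the best ratio is about $6.55$ when $d=25$, the dimension used in the synthetic experiments of [1]. It is about $134$ when $d=1000$.

To illustrate Theorem 1, let $x\sim N(0,I_d)$ and let $v\sim N(0,\sigma^2)$ be independent of $x$. We may take $b=1$ and $s=E\|\xi\|\ge\sigma\sqrt{2(d-1)/\pi}$. For all steps in $(0,1/2]$ and all weights, (9) gives
$$Ef(\bar\omega_k)-f^*\ge\frac{(d-1)\sigma^2}{10\,k}\qquad\text{whenever }k\ge\max(k_0,a^{-2}).$$
A circular cone of half-angle $\vartheta<\pi/2$ has $a=\sin\vartheta$ and $\delta=d\sin^2\vartheta+O(1)$. Thus the risk is of order at least $d\sigma^2/k$ after only $\max(k_0,\sin^{-2}\vartheta)$ samples, even when $\delta$ is a small fraction of $d$.

## VI. Conclusion

We asked whether projected SGD can turn a convex constraint into the reduction of dimension that the ERM obtains. For isotropic regressors, it cannot on any convex body, and its best ratio to the ERM is exactly $d/\delta$. For general regressors, we proved the sharp lower bound $\sigma^2\operatorname{tr}H/(L^2k)$ on the mean square error in the cases listed in Theorem 2, together with a finite sample version on cones.

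Our analysis requires deterministic steps and deterministic nonnegative weights. For anisotropic regressors, we do not know whether log-concavity can be dropped, or whether case b) of Theorem 2 extends to curved sets. The exact best ratio for a given anisotropic $H$ and a given cone also remains open.
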